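# Recursion Can Raise the Order of a Wavelet Density Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the recursive wavelet density estimator of Huang, Chen and Wu (2014) can beat its batch version by a power of the sample size, and we find the largest possible gain. Consider a compactly supported scaling function of order p and a smooth, nondegenerate univariate density. The best mean integrated squared error that deterministic bandwidths can maintain on a compact interval has order $n^{-2s/(2s+1)}$. For dyadic bandwidths s = p, as for the batch estimator. For general bandwidths s = p + 1/2 if the interval contains the origin of the grid. If it does not, then s = p + 1 for nonincreasing bandwidths and s = 2p for unrestricted ones. In these last two cases we obtain the exact constants and sequences attaining them. The results hold for causal time series with bounded conditional densities, under short-range or sufficiently mild long-range dependence.**

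***Index Terms*—Bandwidth selection; histogram; law of the iterated logarithm; long-range dependence; recursive estimation; wavelet estimation.**

## I. INTRODUCTION

When observations arrive in a stream, one prefers an estimator that can absorb each of them and then discard it. Recursive estimators do this by letting every observation keep the bandwidth it received on arrival. The early observations are then oversmoothed, so one expects some loss of accuracy relative to the batch estimator.

For convolution kernels this expectation is correct. Recursive kernel estimators go back to Wolverton and Wagner [19], Yamato [21] and Deheuvels [4]. Hall and Patil [8] found that the loss is a small constant factor. Huang, Chen and Wu [12] developed the theory for short- and long-range dependent series, and also defined a recursive wavelet estimator. They bound its bias term by term, which gives the batch rate. In recent work, Musta and Patilea [14] use a dyadic streaming histogram, again as a method with first order bias.

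In this paper we ask how accurate the recursive wavelet estimator can be when its whole bandwidth sequence is optimized. The bias of a wavelet projection oscillates, with a phase that depends on the bandwidth. A recursive estimator mixes many bandwidths, so these oscillations can cancel. For a scaling function of order $p$, the best risk on an interval $J$ that can be maintained for all large $n$ has order $n^{-2s/(2s+1)}$, with $s$ as follows.

| Bandwidths | Interval | $s$ | $p=1$ (histogram) | $p=2$ |
|---|---|---|---|---|
| dyadic | any | $p$ | $n^{-2/3}$ | $n^{-4/5}$ |
| nonincreasing or unrestricted | $0\in J$ | $p+1/2$ | $n^{-3/4}$ | $n^{-5/6}$ |
| nonincreasing | $0\notin J$ | $p+1$ | $n^{-4/5}$ | $n^{-6/7}$ |
| unrestricted | $0\notin J$ | $2p$ | $n^{-4/5}$ | $n^{-8/9}$ |

The density must have $\lceil s\rceil$ continuous derivatives, a specified derivative must not vanish, and the memory index of Section II-B must be below $1/(2s+1)$. The lower bounds hold for each such density individually. In the last two rows we determine the best constant. In particular, a power sequence $ci^{-1/(2p+3)}$ is asymptotically optimal among all nonincreasing sequences when $0\notin J$.

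It is well known that averaging over grids reduces bias. See Scott [16] for shifted histograms, Coifman and Donoho [2] and S.-Y. Huang [11] for shifted wavelet bases, and Saito and Beylkin [15] for the autocorrelation of a scaling function, which explains the order $2p$. Arlot and Genuer [1], Mourtada et al. [13] and Hang [10] obtained improved rates for ensembles of random partitions. A loss of half an order at the boundary appears in [1]. Non-dyadic resolution levels were considered by Hall and Nason [7].

Those averaging methods pass each observation through many grids. Here each observation meets one grid, no grid is shifted, and one sequence must serve all sample sizes. The last requirement produces the barrier $p+1$. As far as we know, this barrier, the exact constants and the lower bounds over all sequences are new.

Section II introduces the estimator and the assumptions. Section III contains the results on density estimation, Section IV treats regression, and Section V evaluates the constants for the histogram. Proofs are in the Appendix.

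We write $\|\cdot\|$ for the $\mathcal L^2$ norm of a random variable. The interval $J$ is compact and has positive length, and $\langle\cdot,\cdot\rangle$ and $|\cdot|_J$ are the inner product and norm of $L^2(J)$. By $f\in\mathcal C^q$ we mean that $f$ has $q$ continuous derivatives on a neighborhood of $J$. A *test function* is a $C^\infty$ function with compact support in the interior of $J$. For a 1-periodic function $m$, let $\overline m=\int_0^1m$. The letters $C,c',c_0,\ldots$ denote positive constants.

## II. RECURSIVE ESTIMATES AND DEPENDENCE CONDITIONS

### A. Recursive Wavelet Estimators

Let $\phi$ be the real scaling function of an orthonormal multiresolution analysis. Put $K(y,z)=\sum_k\phi(y-k)\phi(z-k)$ and define the 1-periodic functions

$$m_j(y)=\frac1{j!}\int K(y,z)(z-y)^j\,dz. \tag{1}$$

The following condition is assumed throughout.

(**K**). The function $\phi$ has compact support and bounded quadratic variation. For some integer $p\ge1$, called the order, $m_0\equiv1$, $m_j\equiv0$ for $0<j<p$, and $\mu:=\overline{m_p^2}>0$.

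The Haar function $\mathbf 1_{[0,1)}$ satisfies (**K**) with $p=1$. The Daubechies function of order $p\ge2$ also satisfies it, being Hölder continuous of order $1/2$ [3].

A deterministic sequence of bandwidths $b_i>0$ is *admissible* if $b_i\to0$ and $B_n:=\sum_{i\le n}b_i\to\infty$. Write $u_i=1/b_i$. The estimator of the marginal density $f$ in [12, eq. (21)] is

$$\tilde f_n(x)=\frac1{B_n}\sum_{i=1}^nK(u_ix,u_iX_i). \tag{2}$$

At each $x$ it can be updated in $O(1)$ operations. Its risk is

$$\mathcal R_n=\mathbb E\int_J(\tilde f_n(x)-f(x))^2dx. \tag{3}$$

The operator $\Pi_uh(x)=u\int K(ux,uz)h(z)\,dz$ is an orthogonal projection of $L^2(\mathbf R)$. With $e_u=\Pi_uf-f$ and $S_n=\sum_{i\le n}b_ie_{u_i}$, the bias of (2) is $S_n/B_n$. The next facts are essentially known [9], [11], [15].

**PROPOSITION 1.** *We have $\overline m_j=0$ for $0<j<2p$ and $\overline m_{2p}=(-1)^{p+1}\mu$. If $f\in\mathcal C^q$ with $p\le q\le2p$, then as $u\to\infty$*

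$$e_u(x)=\sum_{j=p}^qu^{-j}m_j(ux)f^{(j)}(x)+o(u^{-q}) \tag{4}$$

*uniformly on $J$, and for each test function $\psi$*

$$\langle e_u,\psi\rangle=u^{-q}\big(\overline m_q\langle f^{(q)},\psi\rangle+o(1)\big). \tag{5}$$

For independent data, the batch estimator with one bandwidth $b$ has asymptotic risk $(nb)^{-1}\int_Jf+\mu b^{2p}|f^{(p)}|_J^2$. If $f^{(p)}\not\equiv0$ on $J$, its best rate is therefore $n^{-2p/(2p+1)}$, however smooth $f$ may be.

### B. Causal Time Series, Dependence Measures

We use the framework of [12] and Wu [20]. Let $X_i=R(\mathcal F_i)$, where $\mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i)$ and the $\varepsilon_i$ are i.i.d. Suppose that $X_i$ has, given $\mathcal F_{i-1}$, a density $f_1(\cdot|\mathcal F_{i-1})$ bounded by a nonrandom constant. With $\mathcal P_l=\mathbb E(\cdot|\mathcal F_l)-\mathbb E(\cdot|\mathcal F_{l-1})$, the predictive dependence measure is
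$$\theta_k=\sup_x\|\mathcal P_0f_1(x|\mathcal F_{k-1})\|.$$
We always assume one of the following conditions, which define the *memory index* $\kappa$.

(**D1**). $\sum_k\theta_k<\infty$. In this case $\kappa=0$.

(**D2**). $\theta_k=O(k^{-\gamma})$ with $1/2<\gamma<1$. In this case $\kappa=2(1-\gamma)$.

Linear, threshold and ARCH examples are given in [12].

## III. RECURSIVE DENSITY ESTIMATION

### A. Asymptotic Properties

For $c>0$ and $0<\beta<1$, consider two bandwidth schemes.

(**B1**). $1/b_i=i^\beta/c$.

(**B2**). $1/b_i=i^\beta/c+i^{\beta/2}\xi_i$, where the $\xi_i$ are i.i.d. with a density in $C^\infty(\mathbf R)$ supported in $[0,1]$.

In (**B2**) the $\xi_i$ are drawn once and then regarded as fixed. Statements about this scheme hold for almost every draw.

Let $Q$ be the periodic primitive of $m_p$ with $\overline Q=0$. Put $\beta_s=1/(2s+1)$, $r_s=2s/(2s+1)$, $F=\int_Jf$, and

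$$A_s=\overline m_s^{\,2}\,|f^{(s)}|_J^2,\qquad \Gamma^2=\overline{Q^2}\int_J\frac{f^{(p)}(x)^2}{x^2}dx,\qquad H(y)=(2p+1)\int_0^1v^pm_p(vy)\,dv. \tag{6}$$

**THEOREM 1.** *In each case below, assume $f\in\mathcal C^{\lceil s\rceil}$ and $\beta=\beta_s>\kappa$. Then*

$$n^{r_s}\mathcal R_n\to r_sF/c+Dc^{2s}. \tag{7}$$

*(i) For $0\notin J$, $s=p+1$ and* (**B1**)*, we have $D=4A_s+4s^2\Gamma^2$. Moreover, uniformly on $J$,*

$$\mathbb E\tilde f_n(x)-f(x)=b_n^{s}\Big[2s\,Q\Big(\frac x{b_n}\Big)\frac{f^{(p)}(x)}x+2\overline m_sf^{(s)}(x)+o(1)\Big]. \tag{8}$$

*(ii) For $0\notin J$, $s=2p$ and* (**B2**)*, we have $D=4A_s$.*

*(iii) For $0$ interior to $J$, $s=p+1/2$ and* (**B1**)*, we have $D=f^{(p)}(0)^2\int_{\mathbf R}H^2$.*

To interpret (8), note that the $i$th bias term has phase $x/b_i$ modulo 1. Completed turns of the phase cancel, and the unfinished turn carries a fraction $O(b_n/|x|)$ of the weight. At $x=0$ the phase does not turn. One can avoid this point by translating the data so that $0\notin J$.

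**THEOREM 2.** *Assume either* (**B1**) *and $s=p+1$, or* (**B2**) *and $s=2p$. Let $x\ne0$, $f(x)>0$, and let $f$ have $s$ continuous derivatives near $x$. If $\beta\ge\beta_s$ and $\beta>\kappa$, then almost surely*

$$\limsup_{n\to\infty}\ \pm\frac{\sqrt{B_n}\,[\tilde f_n(x)-f(x)]}{\sqrt{\log\log B_n}}=\sqrt{2f(x)}. \tag{9}$$

*If moreover $\beta>\beta_s$, then*

$$\sqrt{B_n}\,[\tilde f_n(x)-f(x)]\Rightarrow N(0,f(x)). \tag{10}$$

The versions centered at the mean are due to [12, Theorem 4]. To center the central limit theorem at $f(x)$, that result requires $\beta>1/(2p+1)$. Theorem 2 lowers this threshold to $1/(2p+3)$ or $1/(4p+1)$.

### B. Bandwidth Selection

We now turn to the main result. For a class $\mathcal B$ of admissible sequences, let

$$\lambda_s(\mathcal B)=\inf_{(b_i)\in\mathcal B}\ \limsup_{n\to\infty}n^{r_s}\mathcal R_n. \tag{11}$$

The sequence may depend on the law of the process. Let $\mathcal B_{\rm all}$ consist of all admissible sequences, $\mathcal B_{\rm mon}$ of the nonincreasing ones, and $\mathcal B_{\rm dy}$ of those whose terms are powers of 2. For $D>0$, the minimum over $c$ of the limit in (7) is

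$$\Lambda_s(D)=F^{r_s}\{(2s+1)D\}^{\beta_s},\quad\text{attained at}\quad c=\Big\{\frac F{(2s+1)D}\Big\}^{\beta_s}. \tag{12}$$

**THEOREM 3.** *In each case below, assume $f\in\mathcal C^{\lceil s\rceil}$ and $\kappa<\beta_s$.*

*(i) Let $s=p$ and $f^{(p)}\not\equiv0$ on $J$. Then $0<\lambda_s(\mathcal B_{\rm dy})<\infty$.*

*(ii) Let $s=p+1/2$, $0\in J$ and $f^{(p)}(0)\ne0$. Then $0<\lambda_s(\mathcal B_{\rm all})\le\lambda_s(\mathcal B_{\rm mon})<\infty$.*

*(iii) Let $s=p+1$, $0\notin J$ and $f^{(p)}\not\equiv0$ on $J$. Then*
$$\lambda_s(\mathcal B_{\rm mon})=\Lambda_s(4A_s+4s^2\Gamma^2).$$

*(iv) Let $s=2p$, $0\notin J$ and $f^{(2p)}\not\equiv0$ on $J$. Then*
$$\lambda_s(\mathcal B_{\rm all})=\Lambda_s(4A_s).$$

*The infima in (iii) and (iv) are attained by* (**B1**) *and* (**B2**) *respectively, with $\beta=\beta_s$ and $c$ as in (12).*

Thus for $p\ge2$, under the conditions of (iv), the customary restriction to nonincreasing bandwidths costs a power of $n$. We do not determine the constants in (i) and (ii).

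**REMARK 1.** The upper limit in (11) matters. Under the conditions of (iv), let $n_k=2^{k(4p+1)}$. For $n_{k-1}<i\le n_k$ take $u_i=2^k(1+\xi_i)$, and sort each block. The resulting bandwidths are nonincreasing. Sorting changes neither $S_{n_k}$ nor $B_{n_k}$, so the proof of Theorem 1(ii) gives $\mathcal R_{n_k}=O(n_k^{-4p/(4p+1)})$. By (iii), for $p\ge2$ no nonincreasing sequence keeps this rate at all large sample sizes.

## IV. RECURSIVE WAVELET REGRESSION ESTIMATION

Let $Y_i=G(X_i,\eta_i)$ be integrable. Suppose either that $(\eta_i)$ is i.i.d. and independent of $(\varepsilon_i)$, or that $\eta_i=\varepsilon_{i+1}$. The second case includes nonlinear autoregression. Let $g(z)$ and $\varsigma^2(z)$ be the mean and variance of $G(z,\eta_1)$, and define

$$\tilde g_n(x)=\frac{\sum_{i\le n}Y_iK(u_ix,u_iX_i)}{\sum_{i\le n}K(u_ix,u_iX_i)},$$

with value 0 when the denominator vanishes. For the Haar function this is a semi-recursive partitioning estimate, as studied by Györfi et al. [5].

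**THEOREM 4.** *Assume the conditions for (10). Suppose that near $x$ the function $g$ has $s$ continuous derivatives, $\varsigma$ is continuous, and $\mathbb E|G(\cdot,\eta_1)|^{2+\delta}$ is bounded for some $\delta>0$. Then*
$$\sqrt{B_n}\,[\tilde g_n(x)-g(x)]\Rightarrow N(0,\varsigma^2(x)/f(x)).$$

## V. AN EXAMPLE: THE RECURSIVE HISTOGRAM

For the Haar function,
$$\tilde f_n(x)=B_n^{-1}\#\{i\le n:\lfloor X_i/b_i\rfloor=\lfloor x/b_i\rfloor\}.$$
Here $m_1(y)=1/2-y$ on $[0,1)$, $\overline m_2=1/12$ and $\overline{Q^2}=1/720$.

Let $f\in\mathcal C^2$, $f''\not\equiv0$ on $J$, $0\notin J$ and $\kappa<1/5$. Both models simulated in [12] meet this dependence condition, with $\kappa=0$ and $\kappa=0.18$. An optimal nonincreasing choice of bin widths is $b_i=\{F/(5Di)\}^{1/5}$, and it gives

$$\mathcal R_n\sim(5D)^{1/5}(F/n)^{4/5},\qquad D=\frac1{36}\int_Jf''(x)^2dx+\frac1{45}\int_J\frac{f'(x)^2}{x^2}dx.$$

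Dropping monotonicity removes exactly the second term of $D$. The batch histogram only reaches the rate $n^{-2/3}$.

If 0 is interior to $J$, Theorem 1(iii) applies. The Fourier series of $m_1$ gives $H(y)=\frac3\pi\int_0^\infty t\sin(2\pi ty)\sum_{k\ge t}k^{-3}\,dt$ in the $L^2$ sense. By Plancherel's identity,

$$\int_{\mathbf R}H^2=\frac3{2\pi^2}\sum_{k,l\ge1}\frac1{\max(k,l)^{3}}=\frac12-\frac{3\zeta(3)}{2\pi^2}\approx0.317.$$

## APPENDIX

By (**K**), the kernel is bounded and vanishes for $|y-z|>M$, say. We repeatedly use Fejér's lemma: for bounded 1-periodic $m$ and integrable $h$,

$$\int m(ux)h(x)\,dx\to\overline m\int h\qquad(u\to\infty). \tag{13}$$

Let $\sigma^2(y)=\int K^2(y,z)\,dz=\sum_k\phi^2(y-k)$, so that $\overline{\sigma^2}=1$. The functions $\sigma^2$ and $m_j$ have bounded quadratic variation on $[0,1]$.

*Proof of Proposition 1.* Since $\Pi_uf(x)=\int K(ux,ux+t)f(x+t/u)\,dt$, Taylor's formula gives (4). If $h$ has compact support and $k$ continuous derivatives, then $k$ integrations by parts and (13) give $\int(m(ux)-\overline m)h(x)\,dx=o(u^{-k})$. Hence

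$$\langle e_u,\psi\rangle=\sum_{j=p}^qu^{-j}\overline m_j\langle f^{(j)},\psi\rangle+o(u^{-q}). \tag{14}$$

This also holds, with $q=2p$, for a test function $h$ in place of $f$. Since $\Pi_u$ is an orthogonal projection, (4) and (13) give, for large $u$,
$$\langle\Pi_uh-h,\psi\rangle=-\langle\Pi_uh-h,\Pi_u\psi-\psi\rangle=-u^{-2p}\big(\mu\langle h^{(p)},\psi^{(p)}\rangle+o(1)\big).$$
Comparing the two expansions identifies the $\overline m_j$. Then (14) becomes (5). ◇

**LEMMA 1.** *Let $\int|h_i|\le Cb_i$ and $\rho_i=\mathbb E(h_i(X_i)|\mathcal F_{i-1})-\mathbb Eh_i(X_i)$. Then*

$$\Big\|\sum_{m<i\le n}\rho_i\Big\|^2\le C\sum_{m<i\le n}i^\kappa b_i^2. \tag{15}$$

*If $f\in\mathcal C^0$, $(b_i)$ is admissible and $\sum_{i\le n}i^\kappa b_i^2=o(B_n)$, then*

$$B_n^2\mathcal R_n=|S_n|_J^2+(F+o(1))B_n. \tag{16}$$

*Proof of Lemma 1.* We use the martingale decomposition of [12]. We have $\rho_i=\sum_{k\ge1}\mathcal P_{i-k}\rho_i$ and $\|\mathcal P_{i-k}\rho_i\|\le Cb_i\theta_k$. So $|\mathbb E\rho_i\rho_j|\le Cb_ib_j\omega_{|i-j|}$, where $\omega_l=\sum_k\theta_k\theta_{k+l}$.

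Under (**D1**) the $\omega_l$ are summable, and (15) follows. Under (**D2**), $\omega_l\le C(1+l)^{\kappa-1}$. Fix $\alpha\in(\kappa,1)$. Then (15) follows from
$$2b_ib_j\le b_i^2(i/j)^\alpha+b_j^2(j/i)^\alpha,\qquad\sum_{j\ge1}(1+|i-j|)^{\kappa-1}(i/j)^\alpha\le Ci^\kappa.$$

Now take $h_i(z)=K(u_ix,u_iz)$ and $d_i=h_i(X_i)-\mathbb E(h_i(X_i)|\mathcal F_{i-1})$. Then

$$B_n(\tilde f_n(x)-f(x))=S_n(x)+\sum_{i\le n}d_i+\sum_{i\le n}\rho_i. \tag{17}$$

The conditional mean in $d_i$ is $O(b_i)$, so $\mathbb Ed_i^2=b_i(\sigma^2(u_ix)f(x)+o(1))$ uniformly on $J$. By orthogonality and (13), $\int_J\|\sum d_i\|^2dx=(F+o(1))B_n$. By (15), $\int_J\|\sum\rho_i\|^2dx=o(B_n)$. This proves (16). ◇

**LEMMA 2.** *Assume* (**B1**)*, and let $a=1/\beta-1$ and $U=u_n$. Let $m$ be 1-periodic with bounded quadratic variation on $[0,1]$. Uniformly on $J$, the difference*
$$\sum_{i\le n}b_i^{1+j}m(u_ix)-\frac{c^{1/\beta}}\beta\int_{u_1}^Uu^{a-1-j}m(ux)\,du$$
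*is $O(B_n^{1/2})$ for $j=0$ and $o(B_n^{1/2})$ for $j\ge1$.*

*Proof of Lemma 2.* With $u(t)=t^\beta/c$, the second term is $\int_1^nu(t)^{-1-j}m(u(t)x)\,dt$. The variation of $u(t)^{-1-j}$ and the last summand contribute $O(1)$ to the difference.

Let $o_i$ be the oscillation of $m(u(t)x)$ on $[i,i+1]$. For $N\le t\le2N$ the argument runs monotonically through $O(u_N)$ periods, so $\sum_{N\le i<2N}o_i^2\le Cu_N$. By the Cauchy–Schwarz inequality this block contributes at most
$$Cb_N^{1+j}(Nu_N)^{1/2}\le Cb_N^jB_N^{1/2}.$$
Sum over $N=2^k\le n$. ◇

*Proof of Theorem 1.* In both schemes $b_i\sim ci^{-\beta}$ and $B_n\sim cn^{1-\beta}/(1-\beta)$. Since $\beta>\kappa$, (16) holds, and only the bias remains to be found.

Assume (**B1**) with $\beta\ge\beta_{p+1}$. Then $\sum_{i\le n}b_i^{p+2}=O(B_n^{1/2})$ and $B_n\sim c^{1/\beta}U^a/(\beta a)$. By (4) and Lemma 2,

$$S_n(x)=\frac{c^{1/\beta}}\beta\sum_{j=p}^{p+1}f^{(j)}(x)\int_{u_1}^Uu^{a-1-j}m_j(ux)\,du+o(U^{a/2}). \tag{18}$$

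(i) Let $s=p+1$ and $0\notin J$. Both $Q$ and $m_s-\overline m_s$ have bounded primitives. Integration by parts therefore gives

$$\begin{aligned}\int_{u_1}^Uu^{a-s}m_p(ux)\,du&=U^{a-s}Q(Ux)/x+O(1+U^{a-s-1}),\\ \int_{u_1}^Uu^{a-s-1}m_s(ux)\,du&=\overline m_s\int_{u_1}^Uu^{a-s-1}du+O(1+U^{a-s-1}).\end{aligned} \tag{19}$$

For $\beta=\beta_s$ we have $a=2s$, and (8) follows. Squaring (8) and applying (13) gives (7).

(ii) Repeated integration by parts in $\xi_i$ shows that, for bounded 1-periodic $m$, $j\geq0$ and every $k$,

$$\mathbb E_\xi\big[b_i^{1+j}(m(u_ix)-\overline m)\big]=O(i^{-k}) \tag{20}$$

uniformly on $J$. Indeed, each integration gains a factor $O(i^{-\beta/2}/|x|)$. By Proposition 1,
$$\mathbb E_\xi[b_ie_{u_i}]=(ci^{-\beta})^{s+1}\big(\overline m_sf^{(s)}+o(1)\big).$$
The terms $b_ie_{u_i}$ are independent and $O(i^{-\beta})$, and $\sum i^{-2\beta}/i^{1-\beta}<\infty$. Martingale convergence and Kronecker's lemma give, almost surely,

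$$S_n=\sum_{i\le n}(ci^{-\beta})^{s+1}\big(\overline m_sf^{(s)}+o(1)\big)+o(B_n^{1/2}). \tag{21}$$

This holds in $L^2(J)$ and at any fixed $x\in J$. For $\beta=\beta_s$ it yields $S_n/B_n=2(cn^{-\beta})^s(\overline m_sf^{(s)}+o(1))$, and hence (7).

(iii) Here $a=2p+1$, and the term $j=p+1$ in (18) is $O(U^p)=o(U^{a/2})$. Thus, uniformly on $J$,
$$S_n(x)/B_n=(1+o(1))U^{-p}f^{(p)}(x)H(Ux)+o(U^{-s}).$$
Integration by parts gives $|H(y)|\le C/(1+|y|)$. Substituting $y=Ux$ and using dominated convergence proves (7). ◇

*Proof of Theorem 2.* Take for $J$ a small interval about $x$. By (18), (19) and (21), $S_n(x)$ is $O(B_n^{1/2})$ if $\beta=\beta_s$, and $o(B_n^{1/2})$ if $\beta>\beta_s$.

Also $\sum_{i\le n}b_i\sigma^2(u_ix)\sim B_n$. Under (**B1**) this follows from Lemma 2 with $j=0$ and $m=\sigma^2-1$, since the integral there is $O(1+U^{a-1})$. Under (**B2**) it follows from (20) and the argument for (21).

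By (15) and the Rademacher–Menshov inequality [17], for some $\epsilon>0$,
$$\mathbb E\max_{m\le n}\Big(\sum_{i\le m}\rho_i\Big)^2\le C(\log2n)^2\sum_{i\le n}i^\kappa b_i^2=O(n^{-\epsilon}B_n).$$
The Borel–Cantelli lemma along $n=2^k$ gives $\sum_{i\le n}\rho_i=o(B_n^{1/2})$ almost surely. Apply this to $h_i(z)=K(u_ix,u_iz)$ and to $h_i^2$. The first application makes the last sum in (17) negligible. The second gives
$$\sum_{i\le n}\mathbb E(d_i^2|\mathcal F_{i-1})\sim f(x)B_n\quad\text{a.s.}$$
A martingale with bounded increments and these conditional variances obeys the central limit theorem [6, Corollary 3.1] and the law of the iterated logarithm [18], with variance normalization $f(x)B_n$. Now (17) gives (9) and (10). ◇

For the next three lemmas and the proof of Theorem 3, write $\beta=\beta_s$ and $r=r_s$. Note that $r=1-\beta=2s\beta$. Let
$$I=\{i:n/2<i\le n\},\qquad T_n(h)=\sum_{i\in I}b_i\mathbf 1_{b_i\ge h}.$$

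**LEMMA 3.** *In each case of Theorem 3 there is $c_0>0$, depending only on $f,\phi,J$, with the following property. For every sequence in the class concerned, all large $n$ and all $h>0$,*

$$\max_{\lfloor n/2\rfloor\le m\le n}|S_m|_J\ge c_0B_n\big(hT_n(h)/B_n\big)^s. \tag{22}$$

*Proof of Lemma 3.* We may assume $h\le\max_Ib_i$, which tends to 0. Let $S=S_n-S_{\lfloor n/2\rfloor}$. Since $T_n(h)\le B_n$ and $s\ge1$, a lower bound $c'h^sT_n(h)$ is sufficient.

(i) Let $v$ be the largest power of 2 not exceeding $1/h$. The dyadic spaces are nested, so $\Delta=\Pi_{2v}-\Pi_v$ is an orthogonal projection. For dyadic $u$, the function $\Delta e_u$ equals $-\Delta f$ if $u\le v$ and 0 otherwise. Hence $\Delta S=-T_n(h)\Delta f$.

Choose a compact interval $J'$ interior to $J$ with $|f^{(p)}|_{J'}>0$. The kernel of $\Delta$ vanishes at distances above $M/v$, so $|\Delta S|_{J'}\le|S|_J$ for large $v$. By (4) and (13),
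$$|\Delta f|_{J'}\ge|e_v|_{J'}-|e_{2v}|_{J'}\ge c'v^{-p}.$$
Thus $|S|_J\ge c'h^pT_n(h)$.

(ii) Suppose $[0,x_1]\subset J$ with $x_1>0$. The case $[-x_1,0]\subset J$ is symmetric. The Mellin transform
$$\mathcal M(\alpha)=\int_0^\infty y^{\alpha-1}m_p(y)\,dy=(1-\alpha)\int_0^\infty y^{\alpha-2}(Q(y)-Q(0))\,dy$$
is analytic for $0<\operatorname{Re}\alpha<1$, where the second integral converges absolutely. By Fourier uniqueness it is not identically zero. Fix $\alpha\in(0,1/2)$ with $\mathcal M(\alpha)\ne0$.

The function $x^{\alpha-1}(f^{(p)}(x)-f^{(p)}(0))$ has an integrable derivative on $(0,x_1)$. Its integral against $m_p(ux)$ is therefore $O(1/u)$. By (4),

$$\int_0^{x_1}x^{\alpha-1}e_u(x)\,dx=u^{-p-\alpha}\big(f^{(p)}(0)\mathcal M(\alpha)+o(1)\big). \tag{23}$$

These integrals have the same sign for all large $u$. Put $B_I=\sum_Ib_i$ and define $\varrho$ by $B_I\varrho^{p+\alpha}=\sum_Ib_i^{1+p+\alpha}$. Jensen's inequality gives
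$$\sum_Ib_i^{1+p}\le B_I\varrho^p,\qquad hT_n(h)\le\sum_Ib_i^2\le B_I\varrho.$$
Since $|e_u|\le Cu^{-p}$ on $J$, (23) implies, for $0<\delta<x_1$,
$$\Big|\int_\delta^{x_1}x^{\alpha-1}S(x)\,dx\Big|\ge c'B_I\varrho^{p+\alpha}-C\delta^\alpha B_I\varrho^p.$$
The left side is at most $C\delta^{\alpha-1/2}|S|_J$. Take $\delta$ to be a small fixed multiple of $\varrho$. Then
$$|S|_J\ge c'B_I\varrho^s\ge c'B_I^{1-s}(hT_n(h))^s,$$
and (22) follows because $B_I\le B_n$.

(iii) By (4) and (13), $u^pe_u=m_p(u\,\cdot)f^{(p)}+o(1)$, and its squared norm tends to $\mu|f^{(p)}|_J^2>0$. Approximate $m_p$ in $L^2(0,1)$ by a continuous periodic function and use (13) again. This gives
$$\lim_{\epsilon\to0}\limsup_{v\to\infty}\sup_{|u-v|\le\epsilon}|u^pe_u-v^pe_v|_J=0.$$
So there is a fixed $\epsilon>0$ such that $\langle e_u,e_v\rangle\ge c'v^{-2p}$ whenever $v$ is large and $|u-v|\le\epsilon$.

Group the indices $i\in I$ with $u_i\le1/h$ according to the value of $\lfloor u_i/\epsilon\rfloor$. There are at most $2/(\epsilon h)$ groups, so one has $\sum b_i\ge\epsilon hT_n(h)/2$. By monotonicity it is a run of consecutive indices $m<i\le m'$. Pairing with $e_v$, where $v=u_{m'}\le1/h$, gives $|S_{m'}-S_m|_J\ge c'h^{p+1}T_n(h)$.

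(iv) Choose a test function with $\overline m_s\langle f^{(s)},\psi\rangle>0$. By (5), $|S|_J\ge c'\sum_Ib_i^{1+s}\ge c'h^sT_n(h)$. ◇

**LEMMA 4.** *In any case of Theorem 3, suppose that a sequence in the class concerned has $\mathcal R_n\le\lambda n^{-r}$ for all large $n$. Then $B_n\asymp n^r$, and*

$$|S_n|_J^2+(F+o(1))B_n\le\lambda n^{-r}B_n^2. \tag{24}$$

*Moreover $\lambda$ is bounded below by a positive constant depending only on $f,\phi,J$.*

*Proof of Lemma 4.* The squared bias is at most the risk, so the left side of (22) is at most $2\sqrt\lambda B_nn^{-s\beta}$. With $\ell=(2\sqrt\lambda/c_0)^{1/s}$, we get for large $n$

$$T_n(h)\le B_n\min(1,\ell n^{-\beta}/h),\qquad h>0. \tag{25}$$

Hence $\sum_Ib_i^2=\int_0^1T_n(h)\,dh\le CB_nn^{-\beta}\log n$. Summing over the blocks obtained by halving $n$ repeatedly gives, for large $N$,
$$\sum_{N<i\le n}i^\kappa b_i^2\le CB_nN^{\kappa-\beta}\log N.$$
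Since $\kappa<\beta$ and $B_n\to\infty$, Lemma 1 applies and yields (24). In particular $z_n=B_n/n^r$ satisfies $\liminf z_n\ge F/\lambda$.

Next, $B_n-B_{\lfloor n/2\rfloor}\le nh+T_n(h)$. Take $h=10\ell n^{-\beta}$ in (25). Since $2^{-r}\le2^{-2/3}<0.65$,
$$0.9z_n\le0.65z_{\lfloor n/2\rfloor}+10\ell.$$
Iterating gives $\limsup z_n\le40\ell$. So $40\ell\lambda\ge F>0$, which bounds $\lambda$ below. ◇

The next lemma shows that nothing is gained by letting the bandwidth constant vary with the sample size.

**LEMMA 5.** *Let $\nu$ be positive, nondecreasing, unbounded and locally absolutely continuous on $[t_0,\infty)$. Write $[\,\cdot\,]_T$ for the average over $[t_0,T]$ with respect to $d\log\nu$. Let $v,z,w,y\ge0$, where $z,w$ are bounded and locally absolutely continuous and $\inf z>0$. For constants $A,\Gamma_0\ge0$, suppose that*

$$dz=(v-rz)\,d\log\nu,\qquad dw=(v^{s+1}-rw/2)\,d\log\nu, \tag{26}$$

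$$Fz+Aw^2+\Gamma_0^2y^2\le\lambda z^2\quad\text{a.e.} \tag{27}$$

*If $\Gamma_0>0$, suppose also that $[y]_T\ge(1+o(1))[v]_T^{s+1}/\beta$ as $T\to\infty$. Then $\lambda\ge\Lambda_s(4A+4s^2\Gamma_0^2)$.*

*Proof of Lemma 5.* For $z>0$, inequality (27) is equivalent to
$$\big(Aw^2+\Gamma_0^2y^2+F^2/(4\lambda)\big)^{1/2}\le\sqrt\lambda\,\big(z-F/(2\lambda)\big).$$
This defines a convex set, so the averages of $z,w,y$ also satisfy (27). By (26), boundedness and Jensen's inequality,
$$[z]_T=[v]_T/r+o(1),\qquad[w]_T\ge(2/r)[v]_T^{s+1}+o(1).$$
In particular $[v]_T$ has a limit point $c\in(0,\infty)$. Passing to the limit gives
$$Fc/r+(4A/r^2+\Gamma_0^2/\beta^2)c^{2s+2}\le\lambda c^2/r^2.$$
Since $r/\beta=2s$, this says that $\lambda\ge rF/c+(4A+4s^2\Gamma_0^2)c^{2s}$. Now use (12). ◇

*Proof of Theorem 3.* For the upper bound in (i), take dyadic $b_i\asymp i^{-\beta}$ and use (4) and (16). The other upper bounds follow from Theorem 1, after enlarging $J$ slightly in (ii) if necessary. Lemma 4 gives the lower bounds in (i) and (ii). For the remaining two, fix a sequence with $\mathcal R_n\le\lambda n^{-r}$ for all large $n$.

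*Lower bound in (iv).* Test functions are dense in $L^2(J)$. So (5) gives, for every $\epsilon>0$,
$$|S_n|_J\ge(\sqrt{A_s}-\epsilon)\sum_{i\le n}b_i^{s+1}-C_\epsilon.$$
Put $b(t)=b_{\lceil t\rceil}$ and
$$\nu=t,\qquad v=t^\beta b(t),\qquad z=t^{-r}\int_0^tb,\qquad w=t^{-r/2}\int_0^tb^{s+1},\qquad y=0.$$
These satisfy (26). By Lemma 4, $z\asymp1$ and $w$ is bounded. By (24), for any $\lambda'>\lambda$, inequality (27) holds for all large $t$ with constants $A_s$, $\Gamma_0=0$ and $\lambda'$. Lemma 5 gives $\lambda\ge\Lambda_s(4A_s)$.

*Lower bound in (iii).* We first rescale the sequence, then derive a differential inequality for the limit, and finally average it.

*Step 1: a scaling limit.* Monotonicity gives $nb_n\le B_n$ and $B_{kn}-B_n\le knb_n$. Taking $k$ large and using $B_n\asymp n^r$, we get $b_n\asymp n^{-\beta}$.

Let $N(u)=\#\{i:u_i\le u\}$ and $\nu_L(t)=N(Lt)/L^{2s+1}$. Then $\nu_L(t)\le Ct^{2s+1}$ for all $t>0$. By Helly's theorem, along some sequence $L\to\infty$, the $\nu_L$ converge to a nondecreasing function $\nu$ at its continuity points. Also $\nu(t)\asymp t^{2s+1}$ on $(0,\infty)$. At a continuity point $t$,
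$$L^{-2s}B_{N(Lt)}\to B(t):=\int_0^t\frac{d\nu(u)}u,\qquad L^{-s}\sum_{u_i\le Lt}b_i^{s+1}\to W(t):=\int_0^t\frac{d\nu(u)}{u^{s+1}}.$$
The bound on $\nu_L$ controls both integrals near 0.

Let $Z_L(t)=L^{-s}\sum_{u_i\le Lt}b_ie_{u_i}$. By monotonicity this equals $L^{-s}S_{N(Lt)}$. So (24) shows that $|Z_L(t)|_J$ is bounded, uniformly for $t$ in compact sets, and that at continuity points

$$\limsup_L|Z_L(t)|_J^2\le\lambda\nu^{-r}B^2-FB. \tag{28}$$

*Step 2: a differential inequality.* Put $q_u(x)=Q(ux)f^{(p)}(x)/x$, and let $\psi$ be a test function of norm one. By (13), $|q_u|_J\to\Gamma>0$ and $\langle q_u,\psi\rangle\to0$. By (5),
$$\langle Z_L(t),\psi\rangle\to\overline m_s\langle f^{(s)},\psi\rangle W(t).$$
Apply Bessel's inequality to the asymptotically orthogonal pair $q_{Lt},\psi$, use (28), and optimize over $\psi$. For almost every $t$ we obtain

$$\limsup_L\langle Z_L(t),q_{Lt}\rangle\le\Gamma\,\Phi(t)^{1/2},\qquad\Phi:=\lambda\nu^{-r}B^2-FB-A_sW^2\ge0. \tag{29}$$

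We now compute a smoothed version of the same inner product. Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. Then

$$\int\chi(t)\langle Z_L(t),q_{Lt}\rangle\,dt=L^{-s}\sum_ib_i\Big\langle e_{u_i},\int_{u_i/L}^\infty\chi(t)q_{Lt}\,dt\Big\rangle. \tag{30}$$

Let $Q_2$ be the periodic primitive of $Q$ with mean zero. Two integrations by parts give, uniformly in $i$ and $x\in J$,
$$\int_{u_i/L}^\infty\chi(t)Q(Ltx)\,dt=-\frac{\chi(u_i/L)\,Q_2(u_ix)}{Lx}+O(L^{-2}).$$
Only indices with $u_i\le CL$ occur in (30), and for these $\sum b_i|e_{u_i}|_J\le C\sum b_i^s=O(L^{s+1})$. The error terms therefore contribute $O(1/L)$.

Since $-\overline{m_pQ_2}=\overline{Q^2}$, relations (4) and (13) give
$$-\int_Je_u(x)Q_2(ux)f^{(p)}(x)x^{-2}dx=u^{-p}(\Gamma^2+o(1)).$$
Hence (30) equals
$$(\Gamma^2+o(1))L^{-s-1}\sum_ib_i^s\chi(u_i/L)+O(1/L),$$
which tends to $\Gamma^2\int\chi(t)t^{-s}d\nu(t)$. By (29) and the reverse Fatou lemma,
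$$\Gamma\int\chi(t)t^{-s}d\nu(t)\le\int\chi(t)\Phi(t)^{1/2}dt.$$
As $\chi$ is arbitrary, $\nu$ is locally Lipschitz and

$$FB+A_sW^2+\Gamma^2t^{-2s}(\nu')^2\le\lambda\nu^{-r}B^2\quad\text{a.e.} \tag{31}$$

*Step 3: averaging.* For $t\ge1$ put
$$v=\nu^\beta/t,\qquad z=B\nu^{-r},\qquad w=W\nu^{-r/2},\qquad y=t^{-s}\nu'\nu^{-r/2}.$$
Then $z\asymp1$, $w\asymp1$, and (26) holds. Dividing (31) by $\nu^r$ gives (27) with constants $A_s$ and $\Gamma$.

Let $k=t\nu'/\nu$, so that $d\log\nu=k\,dt/t$ and $y=kv^{s+1}$. The Cauchy–Schwarz inequality gives
$$\Big(\int_1^Tv^{(s+1)/2}d\log\nu\Big)^2\le\log T\int_1^Tv^{s+1}k^2\frac{dt}t=\log T\int_1^Ty\,d\log\nu.$$
Since $\log\nu(T)\sim\beta^{-1}\log T$, Jensen's inequality yields $[y]_T\ge(1+o(1))[v]_T^{s+1}/\beta$. Lemma 5 now gives $\lambda\ge\Lambda_s(4A_s+4s^2\Gamma^2)$. ◇

*Proof of Theorem 4.* Let $h_i(z)=K(u_ix,u_iz)$. Finitely many terms do not affect the limit, so we may suppose that every $h_i$ is supported where the local assumptions hold. By Theorem 2, $\tilde f_n(x)\to f(x)>0$. When $\tilde f_n(x)\ne0$,
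$$B_n\tilde f_n(x)[\tilde g_n(x)-g(x)]=\sum_{i\le n}(Y_i-g(X_i))h_i(X_i)+\sum_{i\le n}(g(X_i)-g(x))h_i(X_i).$$

The mean of the second sum is $S_n(x)$ with $(g-g(x))f$ in place of $f$. The bias estimates (18), (19) and (21) apply to this function, so the mean is $o(B_n^{1/2})$. By the martingale decomposition and (15), the variance is $O(\sum b_i^3+\sum i^\kappa b_i^2)=o(B_n)$.

The first sum is a martingale for the filtration $\sigma(\mathcal F_{n+1},\eta_1,\ldots,\eta_n)$. Its conditional variance is $\sum\varsigma^2(X_i)h_i^2(X_i)$. The sum $\sum h_i^2(X_i)$ differs by $O_P(B_n^{1/2})$ from $\sum\mathbb E(h_i^2(X_i)|\mathcal F_{i-1})$, which is asymptotic to $f(x)B_n$ by the proof of Theorem 2. So the conditional variance is $(\varsigma^2(x)f(x)+o_P(1))B_n$.

The absolute moments of order $2+\delta$ of the increments sum to $O(B_n)$, so Lyapunov's condition holds. The martingale central limit theorem and Slutsky's lemma complete the proof. ◇

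## REFERENCES

[1] S. Arlot and R. Genuer, "Analysis of purely random forests bias", arXiv:1407.3939, 2014.

[2] R. R. Coifman and D. L. Donoho, "Translation-invariant de-noising", in *Wavelets and Statistics*, New York: Springer, pp. 125–150, 1995.

[3] I. Daubechies, *Ten Lectures on Wavelets*, Philadelphia: SIAM, 1992.

[4] P. Deheuvels, "Sur l'estimation séquentielle de la densité", *C. R. Acad. Sci. Paris Sér. A*, vol. 276, pp. 1119–1121, 1973.

[5] L. Györfi, M. Kohler and H. Walk, "Weak and strong universal consistency of semi-recursive kernel and partitioning regression estimates", *Statist. Decisions*, vol. 16, pp. 1–18, 1998.

[6] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, New York: Academic Press, 1980.

[7] P. Hall and G. P. Nason, "On choosing a non-integer resolution level when using wavelet methods", *Statist. Probab. Lett.*, vol. 34, pp. 5–11, 1997.

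[8] P. Hall and P. Patil, "On the efficiency of on-line density estimators", *IEEE Trans. Inform. Theory*, vol. 40, pp. 1504–1512, 1994.

[9] P. Hall and P. Patil, "On wavelet methods for estimating smooth functions", *Bernoulli*, vol. 1, pp. 41–58, 1995.

[10] H. Hang, "Histogram transform ensembles for density estimation", arXiv:1911.11581, 2019.

[11] S.-Y. Huang, "Density estimation by wavelet-based reproducing kernels", *Statist. Sinica*, vol. 9, pp. 137–151, 1999.

[12] Y. Huang, X. Chen and W. B. Wu, "Recursive nonparametric estimation for time series", *IEEE Trans. Inform. Theory*, vol. 60, pp. 1301–1312, 2014.

[13] J. Mourtada, S. Gaïffas and E. Scornet, "Minimax optimal rates for Mondrian trees and forests", *Ann. Statist.*, vol. 48, pp. 2253–2276, 2020.

[14] E. Musta and V. Patilea, "Anytime-valid inference for conditional hazard and survival functions with streaming data", arXiv:2611.22477, 2026.

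[15] N. Saito and G. Beylkin, "Multiresolution representations using the autocorrelation functions of compactly supported wavelets", *IEEE Trans. Signal Process.*, vol. 41, pp. 3584–3590, 1993.

[16] D. W. Scott, "Averaged shifted histograms: effective nonparametric density estimators in several dimensions", *Ann. Statist.*, vol. 13, pp. 1024–1040, 1985.

[17] R. J. Serfling, "Moment inequalities for the maximum cumulative sum", *Ann. Math. Statist.*, vol. 41, pp. 1227–1234, 1970.

[18] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm", *Z. Wahrsch. Verw. Gebiete*, vol. 15, pp. 279–290, 1970.

[19] C. T. Wolverton and T. J. Wagner, "Asymptotically optimal discriminant functions for pattern classification", *IEEE Trans. Inform. Theory*, vol. 15, pp. 258–265, 1969.

[20] W. B. Wu, "Nonlinear system theory: another look at dependence", *Proc. Natl. Acad. Sci. USA*, vol. 102, pp. 14150–14154, 2005.

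[21] H. Yamato, "Sequential estimation of a continuous probability density function and mode", *Bull. Math. Statist.*, vol. 14, pp. 1–12, 1971.
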